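# Maxbias curves for the eigenvalues of the MCD scatter estimator at high-dimensional Normal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Croux and Haesbroeck (2001) found the explosion and implosion maxbias curves of the univariate Minimum Covariance Determinant (MCD) scale at symmetric unimodal models. This paper treats the $p$-variate MCD scatter matrix, with unknown location and unrestricted contamination. The main result concerns the Normal model, any trimming proportion $\alpha\le 1/2$, contamination fractions up to a fixed level below $\alpha$, and sufficiently large $p$. For all $k\le p-C\sqrt p$, one pair of equations gives the exact explosion curve of the $k$-th largest eigenvalue and the exact implosion curve of the next one. A worst contamination is uniform on a sphere in a $k$-dimensional subspace. The order $\sqrt p$ in the restriction is sharp. The remaining implosion curves, including that of the smallest eigenvalue, are obtained up to $O(1/p)$. For the determinant, exact curves are given in every dimension, without symmetry or unimodality of the model.

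**Key words:** Implosion, Maxbias curve, Minimum Covariance Determinant, Robustness, Scatter estimation

**AMS subject classifications:** 62F35, 62H12

## 1 Introduction

Principal components and Mahalanobis distances depend on the whole spectrum of an estimated scatter matrix. A common robust choice for this matrix is the *Minimum Covariance Determinant* estimator of Rousseeuw (1985). Among the subsamples containing a proportion $1-\alpha$ of the data, it selects the one whose covariance matrix has the smallest determinant, and it reports that matrix.

For $p=1$, Croux and Haesbroeck (2001, Proposition 4) determined how large and how small this estimator can become when a fraction $\varepsilon$ of the data is arbitrary. Their model has a symmetric unimodal density. The extremes are produced by a point mass at infinity and by a point mass at the center. Their work complements that of Martin and Zamar (1993) on other scale estimators, and it leaves the multivariate problem open.

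Multivariate maxbias results usually assume a known location. This is so for the Minimum Volume Ellipsoid (Yohai and Maronna 1990), for M-estimators (Adrover 1998) and for the deepest scatter matrix (Adrover and Ruiz 2025). For the MCD, the influence function is available (Croux and Haesbroeck 1999), and Cator and Lopuhaä (2012) described the effect of remote contamination. Li and Jin (2026) studied when a small point mass is retained wholly, partly or not at all. The harm done by concentrated outliers in high dimension was stressed by Rocke and Woodruff (1996), and the role of contamination lying in a subspace by Tyler (2014). These papers do not give maxbias curves of the multivariate MCD.

The main result below, Proposition 3, gives such curves at the Normal model in sufficiently large dimension, for $\varepsilon$ bounded away from $\alpha$. It covers both explosion and implosion, for all eigenvalues except the last $O(\sqrt p)$. The two univariate formulas turn out to be the ends of a chain indexed by the dimension of the subspace that carries the contamination. Two further results hold in every dimension. Proposition 1 treats the determinant and removes all assumptions on the model from the univariate theorem. Proposition 2 gives the rate at which the smallest eigenvalue implodes at models with finite variances and no mass on hyperplanes.

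Section 2 contains the definitions and results. Section 3 compares eigenvalues, contaminations and trimming proportions, and Section 4 concludes. All proofs are in the Appendix.

## 2 Maxbias curves

### 2.1 Definition

Let $0<\alpha\le\frac12$ and put
$$h=1-\alpha,\qquad \theta=1-\frac{\varepsilon}{h},\qquad \beta=\frac{h-\varepsilon}{1-\varepsilon},\qquad \gamma=\frac{h}{1-\varepsilon}.$$
For a finite measure $\xi$ on $\mathbb R^p$, write $|\xi|$ for its mass and $\operatorname{Cov}(\xi)$ for the covariance matrix of $\xi/|\xi|$. For a distribution $G$ define
$$D(G,u)=\inf\{\det\operatorname{Cov}(\xi):\ \xi\le G,\ |\xi|=u\},$$
where only measures with finite second moments are considered. An *MCD solution* at $G$ is a measure attaining $D(G,h)$. Its mean is denoted by $\mu$, its covariance matrix by $\Sigma$, and the eigenvalues of $\Sigma$ by $\lambda_1\ge\dots\ge\lambda_p$. The usual consistency factor multiplies all eigenvalues by one constant and is omitted.

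Two published facts will be used.

* **(A)** If every hyperplane has $G$-probability less than $h$, a solution exists. Each solution equals $G$ on an ellipsoid $\{(x-\mu)^t\Sigma^{-1}(x-\mu)<r\}$ and vanishes outside its closure (Cator and Lopuhaä 2012, Theorems 3.1 and 3.2).
* **(B)** At $F=N(0,I_p)$, the value $D(F,u)$ is attained by restricting $F$ to the centered ball of probability $u$ (Butler et al. 1993, Theorem 1, together with (A)).

Given a model $F$, let $\mathcal F_\varepsilon=\{(1-\varepsilon)F+\varepsilon H: H\text{ any distribution}\}$. The *explosion* and *implosion maxbias curves* of the $k$-th eigenvalue are
$$B^+(\varepsilon;\lambda_k)=\sup\lambda_k,\qquad B^-(\varepsilon;\lambda_k)=\inf\lambda_k,$$
taken over all $G\in\mathcal F_\varepsilon$ and all solutions at $G$. The same notation applies to the geometric means
$$\overline\lambda_k=(\lambda_1\cdots\lambda_k)^{1/k},\qquad \underline\lambda_k=(\lambda_{k+1}\cdots\lambda_p)^{1/(p-k)}.$$

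### 2.2 Maxbias at general model distributions

**Proposition 1.** *Let $F$ be any distribution on $\mathbb R^p$. Then*
$$\inf_{G\in\mathcal F_\varepsilon}D(G,h)=\begin{cases}\theta^pD(F,\beta)&\text{if }\varepsilon<h\\ 0&\text{otherwise,}\end{cases}\qquad \sup_{G\in\mathcal F_\varepsilon}D(G,h)=\begin{cases}D(F,\gamma)&\text{if }\varepsilon<\alpha\\ \infty&\text{if }\varepsilon>\alpha.\end{cases}$$
*For the supremum with $\varepsilon<\alpha$ and $p\ge2$, it is assumed that no hyperplane has $F$-probability exactly $\gamma$.*

For $p=1$ and a symmetric unimodal density, the optimal measures are restrictions to centered intervals, and Proposition 4 of Croux and Haesbroeck (2001) is recovered. The explosion formula is closely related to Theorem 2.1 of Cator and Lopuhaä (2012). Under a stronger hyperplane condition, they show that remote contamination changes the coverage from $h$ to $\gamma$.

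Near its breakdown point, the smallest eigenvalue follows the univariate curve of the worst projection.

**Proposition 2.** *Let $p\ge2$, and let $F$ have finite second moments and give probability zero to every hyperplane. Let $F_v$ be the distribution of $v^tx$ under $F$, and put $b(\varepsilon)=\theta\inf_{|v|=1}D(F_v,\beta)$. Then $B^-(\varepsilon;\lambda_p)\ge b(\varepsilon)$ for $\varepsilon<h$, and*
$$\lim_{\varepsilon\uparrow h}B^-(\varepsilon;\lambda_p)/b(\varepsilon)=1.$$

### 2.3 Maxbias for the eigenvalues at the Normal model

Now let $F=N(0,I_p)$, which by affine equivariance represents every Normal model. Fix $\varepsilon_1<\alpha$ and let $0<\varepsilon\le\varepsilon_1$. The positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $\alpha$ and $\varepsilon_1$. In the lemmas, $p$ exceeds a bound depending only on these two numbers. Matrix norms are Frobenius norms, and $E[Y;A]$ stands for $E[Y1_A]$.

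By (B) and Proposition 1, the extreme values of $(\det\Sigma)^{1/p}$ are
$$s=\frac{1-\varepsilon}{h}P(\chi^2_{p+2}\le\chi^2_{p,\gamma})<1\qquad\text{and}\qquad b_0=\frac{1-\varepsilon}{h}P(\chi^2_{p+2}\le\chi^2_{p,\beta})<s,$$
where $\chi^2_{p,u}$ is the $u$-quantile. For $1\le k\le p-1$, take independent $Q_1\sim\chi^2_k$ and $Q_2\sim\chi^2_{p-k}$. Let $A_{a,b}$ be the event that $Q_1/a+Q_2/b$ does not exceed its own $\beta$-quantile. The maxbias curves are determined by the equations
$$a^kb^{p-k}=s^p,\qquad b=\frac{1-\varepsilon}{h(p-k)}\,E[Q_2;A_{a,b}].\tag{2.1}$$

Three lemmas prepare the result. Put $\tilde x=(1,x^t)^t$ and $S(\xi)=h^{-1}\int\tilde x\tilde x^t\,d\xi$. If $\xi$ has mass $h$, mean $\mu$ and covariance $\Sigma$, then
$$\det S(\xi)=\det\Sigma,\qquad \tilde x^tS(\xi)^{-1}\tilde x=1+(x-\mu)^t\Sigma^{-1}(x-\mu).$$
For unit vectors $v$ and $\delta\le\frac14$ one has $F(|v^t\tilde x|\le\delta)\le2\delta$. Taking $\delta=(h-\varepsilon_1)/4$ gives
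$$S(\eta)\succeq K^{-1}I\quad\text{if }\eta\le F,\ |\eta|\ge h-\varepsilon_1,\qquad K=32/(h-\varepsilon_1)^3.\tag{2.2}$$

Call $q(x)=\sum_jw_j(x_j-\mu_j)^2$ *regular* if
$$0<w_j\le K,\qquad \sum_jw_j\ge p,\qquad \sum_jw_j\mu_j^2\le K,$$
and *centered* if $\mu=0$. Let $r_u$ be the $u$-quantile of $q$ under $F$, and let $q_I$ be the part of the sum with indices in $I$. At every solution $\det\Sigma\le s^p\le1$, so (2.2) shows that the squared Mahalanobis distance is regular after a rotation.

**Lemma 1.** *Fix $u\in[\beta,\gamma]$ and a nonempty index set $I$. Deform a regular $q$ at unit speed in one of the following ways:*

1. *decrease $\mu_j^2$;*
2. *with $q$ centered, decrease $\log w_j$;*
3. *with $q$ centered and $w_i>w_j$, decrease $\log w_i$ and increase $\log w_j$, where $i,j$ are both in $I$ or both outside $I$.*

*Put $(w,w')=(w_j,0)$ in the first two cases and $(w,w')=(w_i,w_j)$ in the third. Then $E[q_I;q\le r_u]$ has a strictly negative derivative. It equals $-(w-w')(u+O(p^{-1/2}))$ for indices in $I$, and is $O((w-w')p^{-1/2})$ for indices outside $I$.*

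The second lemma bounds the cost of departing from an ellipsoid.

**Lemma 2.** *Let $q$ be regular and centered, and let $\eta_q$ be the restriction of $(1-\varepsilon)F$ to a set $\{q\le r\}$. Every $\eta\le(1-\varepsilon)F$ with $|\eta|=|\eta_q|$ satisfies*
$$\int q\,d(\eta-\eta_q)\ge c\sqrt p\,\|S(\eta)-S(\eta_q)\|^2.$$

The third shows that the MCD does not split a spherical contamination.

**Lemma 3.** *There is $C_1=C_1(\alpha,\varepsilon_1)$ with the following property. Let $1\le k\le p-C_1\sqrt p$, and let $H$ be uniform on a sphere of any positive radius about the origin in $\mathbb R^k\times\{0\}$. Then every solution at $(1-\varepsilon)F+\varepsilon H$ contains either all of $\varepsilon H$ or none of it.*

**Proposition 3.** *Let $F=N(0,I_p)$ and $0<\varepsilon_1<\alpha\le\frac12$. There are positive constants $p_0,C_1,c_1$, depending only on $\alpha$ and $\varepsilon_1$, such that the following holds for $p\ge p_0$, $0<\varepsilon\le\varepsilon_1$ and $1\le k\le p-1$.*

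*(a) The system (2.1) has exactly one solution $(a_k,b_k)$ with $0<b_k\le s$. Every MCD solution at every $G\in\mathcal F_\varepsilon$ satisfies*
$$\lambda_k\le\overline\lambda_k\le a_k,\qquad \lambda_{k+1}\ge\underline\lambda_k\ge b_k.$$

*(b) If $p-k\ge C_1\sqrt p$, then*
$$B^+(\varepsilon;\lambda_k)=B^+(\varepsilon;\overline\lambda_k)=a_k,\qquad B^-(\varepsilon;\lambda_{k+1})=B^-(\varepsilon;\underline\lambda_k)=b_k.$$
*All four values are attained when $H$ is uniform on the centered sphere in $\mathbb R^k\times\{0\}$ with squared radius*
$$\rho_k^2=\big(hka_k-(1-\varepsilon)E[Q_1;A_{a_k,b_k}]\big)/\varepsilon.$$
*The suprema and infima are unchanged if ties between solutions are broken by any rule.*

*(c) If $p-k\le c_1\sqrt p$, then $B^+(\varepsilon;\lambda_k)<a_k$ and $B^-(\varepsilon;\lambda_{k+1})>b_k$.*

The ends of this chain are the two curves known for $p=1$. Formally, $k=p$ in the first equation of (2.1) gives $a=s$, and $k=0$ in the second gives $b=b_0$. A point mass at the origin has a solution with $\Sigma=b_0I$, so $B^-(\varepsilon;\lambda_1)=b_0$ in every dimension.

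**Corollary.** *In the setting of Proposition 3, let $z=\Phi^{-1}(\beta)$ and let $\varphi$ be the standard Normal density. Uniformly in $\varepsilon\le\varepsilon_1$ and $0\le k\le p-1$,*
$$B^-(\varepsilon;\lambda_{k+1})=\theta-\frac{(1-\varepsilon)\varphi(z)}{h}\sqrt{\frac{2}{p-k+k\theta^{2p/k}}}+O(1/p),\tag{2.3}$$
*where $k\theta^{2p/k}=0$ for $k=0$. In particular,*
$$B^-(\varepsilon;\lambda_p)=\theta-\frac{\varphi(z)}{\beta}\sqrt{\frac2p}+O(1/p).\tag{2.4}$$
*For $1\le k\le p-C_1\sqrt p$,*
$$\log B^+(\varepsilon;\lambda_k)=\frac{p-k}{k}\log\frac1\theta+O(\sqrt p/k).\tag{2.5}$$

## 3 Comparison of the bias behavior

Explosion and implosion are spread very differently over the spectrum. For fixed $\varepsilon<\alpha$, every implosion curve tends to $\theta$ as $p\to\infty$. By (2.5), a fixed number of leading eigenvalues can become exponentially large, whereas for $k/p\to\kappa\in(0,1)$ the explosion curve tends to $\theta^{-(1-\kappa)/\kappa}$. Table 1 gives some values. At both contamination levels, all three limits favor $\alpha=0.25$ over $\alpha=0.5$. This agrees with the univariate recommendation of Croux and Haesbroeck (2001).

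**Table 1.** Limits of the maxbias at the Normal model as $p\to\infty$

| $\alpha$ | $\varepsilon$ | $B^-$, any eigenvalue | $B^+$, $k/p\to0.5$ | $B^+$, $k/p\to0.1$ |
|---|---|---|---|---|
| 0.25 | 0.1 | 0.867 | 1.15 | 3.63 |
| 0.25 | 0.2 | 0.733 | 1.36 | 16.3 |
| 0.5 | 0.1 | 0.800 | 1.25 | 7.45 |
| 0.5 | 0.2 | 0.600 | 1.67 | 99.2 |

The central point mass, which is the worst inlier for $p=1$, loses this role for the smallest eigenvalue. It yields
$$b_0=\theta-\theta\,\frac{\varphi(z)}{\beta}\sqrt{\frac2p}+O(1/p),$$
whose second term is smaller than that of (2.4) by the factor $\theta$. The difference is more marked near breakdown. For fixed $p\ge2$, $b_0$ has order $(h-\varepsilon)^{1+2/p}$ as $\varepsilon\uparrow h$, while Proposition 2 gives
$$B^-(\varepsilon;\lambda_p)\sim\frac{\pi\,(h-\varepsilon)^3}{6h\alpha^2}.$$

## 4 Conclusion

The univariate maxbias theorem for the MCD extends to the determinant in every dimension. At high-dimensional Normal models it extends to all but $O(\sqrt p)$ of the individual eigenvalues. One spherical contamination then makes the $k$ largest eigenvalues as large as possible and the other $p-k$ as small as possible, in geometric mean.

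The constants $p_0$ and $C_1$ have not been evaluated, so Proposition 3 does not certify its formulas for a given small dimension. For the smallest eigenvalue, only the bound in Proposition 3(a), the expansion (2.4) and the equivalent in Proposition 2 are obtained. Part (c) shows that its exact implosion curve requires a different formula.

## 5 Appendix

A measure $\xi\le(1-\varepsilon)F+\varepsilon H$ is written as $\eta+\nu$, with $\eta\le(1-\varepsilon)F$ and $\nu\le\varepsilon H$. If $|\xi|=h$, then $|\eta|\ge h-\varepsilon$ and
$$h\operatorname{Cov}(\xi)\succeq|\eta|\operatorname{Cov}(\eta)+|\nu|\operatorname{Cov}(\nu).\tag{5.1}$$
The following observation is used several times.

**(H)** *If $\eta_n\le F$, $|\eta_n|\to u>0$ and the smallest eigenvalue of $\operatorname{Cov}(\eta_n)$ tends to zero, then some hyperplane has $F$-probability at least $u$.*

Indeed, Chebyshev's inequality gives slabs of vanishing width and probability at least $u-o(1)$. By tightness, a subsequence of them converges to a hyperplane, and Fatou's lemma applies.

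**Proof of Proposition 1.** Let $\varepsilon<h$. By (5.1), $\operatorname{Cov}(\xi)\succeq\theta\operatorname{Cov}(\eta)$. A multiple of $\eta$ has mass $\beta$ and is dominated by $F$, so $D(G,h)\ge\theta^pD(F,\beta)$. Conversely, take $\eta\le(1-\varepsilon)F$ of mass $h-\varepsilon$ with nearly minimal determinant, and let $H$ be the point mass at its mean. Then $\operatorname{Cov}(\eta+\varepsilon H)=\theta\operatorname{Cov}(\eta)$. For $\varepsilon\ge h$, any point mass gives determinant zero.

For explosion, take $H=N(0,R^2I)$. Every one-dimensional projection of $\nu/|\nu|$ has density at most $1/(|\nu|R)$, hence
$$\operatorname{Cov}(\nu)\succeq|\nu|^2R^2I/12.$$
By (5.1), the determinant can remain bounded as $R\to\infty$ only if $|\nu|\to0$. This is impossible for $\varepsilon>\alpha$, where $|\nu|\ge\varepsilon-\alpha$.

Let $\varepsilon<\alpha$. Using only the model part of $G$ gives $D(G,h)\le D(F,\gamma)$. Suppose that $D(G,h)$ stays below $D(F,\gamma)-\delta$, with $\delta>0$, along a sequence $R\to\infty$. Then (5.1) supplies measures $\eta_n\le F$ with
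$$|\eta_n|\le\gamma,\qquad |\eta_n|\to\gamma,\qquad \limsup\det\operatorname{Cov}(\eta_n)<D(F,\gamma).$$
If their smallest eigenvalues approach zero along a subsequence, (H) gives a hyperplane of probability at least $\gamma$. By assumption it is a point or has probability larger than $\gamma$. In either case $D(F,\gamma)=0$, a contradiction.

Otherwise the covariance matrices are bounded, and so are the means, by tightness. Complete $\eta_n$ to mass $\gamma$ with part of $F-\eta_n$ inside a fixed ball of probability larger than $\gamma$. The determinant changes by $o(1)$, which contradicts the definition of $D(F,\gamma)$. $\square$

**Proof of Proposition 2.** Projecting a solution on its last eigenvector and applying Proposition 1 with $p=1$ gives the lower bound. By (H), $b(\varepsilon)>0$. Also $b(\varepsilon)\to0$ as $\varepsilon\uparrow h$.

Choose a unit vector $v$ and a measure $\eta^*\le(1-\varepsilon)F$ of mass $h-\varepsilon$ such that
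$$\theta\,v^t\operatorname{Cov}(\eta^*)v\le(1+o(1))b(\varepsilon).$$
Let $m$ be the mean of $v^tx$ under $\eta^*$. Let $H$ be the standard Normal distribution on the hyperplane $\{v^tx=m\}$, centered at $mv$.

If $\eta+\nu\le G$ has mass $h$ and $|\eta|\to0$, then also $|\varepsilon H-\nu|\to0$. By uniform integrability, the block of its covariance matrix on $v^\perp$ tends to $I_{p-1}$. Applying this to $\eta^*+\varepsilon H$, Fischer's determinant inequality yields $D(G,h)\le(1+o(1))b(\varepsilon)$.

The determinant of a solution therefore tends to zero. By (5.1) and (H), the mass of its model part tends to zero too, so its block on $v^\perp$ tends to $I_{p-1}$. Finally,
$$\lambda_p\le\frac1{v^t\Sigma^{-1}v}=\frac{\det\Sigma}{\det(\text{block on }v^\perp)}\le(1+o(1))b(\varepsilon).\qquad\square$$

**Proof of Lemma 1.** The argument uses the classical Fourier proof of the local limit theorem. Put $\sigma^2=\operatorname{Var}q\in[2p,Cp]$ and $\sigma_I^2=\operatorname{Var}q_I$. The cumulant function of $q-Eq$ is $\kappa=\sum_j\kappa_j$, where
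$$\kappa_j(\zeta)=-\tfrac12\log(1-2w_j\zeta)-w_j\zeta+\mu_j^2\,e(w_j,\zeta),\qquad e(w,\zeta)=\frac{2w^2\zeta^2}{1-2w\zeta}.$$
Only $\zeta=i\omega$ with real $\omega$ is considered. On this line,
$$f_I(\zeta):=\sum_{j\in I}\kappa_j'(\zeta)/\zeta=\sigma_I^2(1+O(|\zeta|)),\qquad \kappa(i\omega)=-\sigma^2\omega^2/2+O(p|\omega|^3).$$
Since $\sum w_j^2\ge p$, concavity of the logarithm gives
$$|e^{\kappa(i\omega)}|\le\prod_j(1+4w_j^2\omega^2)^{-1/4}\le(1+4K^2\omega^2)^{-p/(4K^2)}.$$
This decay justifies the differentiations below.

With $y=r_u-Eq$, define
$$\langle f\rangle=\frac1{2\pi}\int f(i\omega)\,e^{\kappa(i\omega)-i\omega y}\,d\omega.$$
Then $\langle1\rangle$ is the density of $q$ at $r_u$, and $\partial_y\langle f\rangle=-\langle\zeta f\rangle$. The decay bound implies
$$\langle O(|\zeta|^j)\rangle=O(p^{-(j+1)/2}),\qquad 0\le j\le4.\tag{5.2}$$
The difference between $e^{\kappa(i\omega)}$ and $e^{-\sigma^2\omega^2/2}$ is at most $Cp|\omega|^3$ times the larger of their moduli. The level $u$ stays in a fixed compact subset of $(0,1)$. Fourier inversion therefore gives $y/\sigma=z_u+O(p^{-1/2})$, with $z_u=\Phi^{-1}(u)$, and
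$$\big(\sigma\langle1\rangle,\ \sigma^2\langle\zeta\rangle,\ \sigma^3\langle\zeta^2\rangle\big)=\varphi(z_u)\,(1,\ z_u,\ z_u^2-1)+O(p^{-1/2}).\tag{5.3}$$
Moreover $E[(q_I-Eq_I)e^{\zeta(q-Eq)}]=\zeta f_Ie^\kappa$, so that
$$E[q_I;q\le r_u]=uEq_I-\langle f_I\rangle.\tag{5.4}$$

Denote derivatives along the deformation by dots. In all three cases, $Eq$ has derivative $-(w-w')$, and
$$\dot\kappa=-e(w,\zeta)+e(w',\zeta).$$
Put $\delta=4(w^2-w'^2)\le8K(w-w')$. Integrating the $w$-derivative of $e$ from $w'$ to $w$ shows that
$$\dot\kappa=-\tfrac12\delta\zeta^2(1+O(|\zeta|)),\qquad \dot\kappa'/\zeta=O(\delta).$$
Keeping $u$ fixed requires $\dot y=\langle\dot\kappa/\zeta\rangle/\langle1\rangle$. By (5.2) and (5.3), the derivative of $\langle f_I\rangle$ is
$$\begin{aligned}
\langle\dot f_I\rangle+\langle f_I\dot\kappa\rangle-\langle\zeta f_I\rangle\dot y
&=\langle\dot f_I\rangle-\frac{\delta\sigma_I^2}{2}\Big(\langle\zeta^2\rangle-\frac{\langle\zeta\rangle^2}{\langle1\rangle}+O(p^{-2})\Big)\\
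&=\langle\dot f_I\rangle+\frac{\delta\sigma_I^2}{2\sigma^3}\big(\varphi(z_u)+O(p^{-1/2})\big).
\end{aligned}$$
The last term is positive and is $O(\delta/\sqrt p)$. For indices outside $I$, both $f_I$ and $Eq_I$ are constant. For indices in $I$, $\langle\dot f_I\rangle=O(\delta/\sqrt p)$ and $Eq_I$ has derivative $-(w-w')$. Substitution in (5.4) finishes the proof. $\square$

*A consequence.* Let $q$ be regular and centered. For $0\le t\le1$, let $\eta_t$ be the restriction of $(1-\varepsilon)F$ to $\{q\le r_{u(t)}\}$, where $u(t)=(h-t\varepsilon)/(1-\varepsilon)$. Its mass is $h-t\varepsilon$. The matrix $J_t=S(\eta_t)$ is diagonal. Its entries are $j_0(t)=1-t\varepsilon/h$ and, by (5.4),
$$j_i(t)=\frac{1-\varepsilon}{h}\Big(u(t)-\Big\langle\frac{2w_i}{1-2w_i\zeta}\Big\rangle\Big),\qquad 1\le i\le p.\tag{5.5}$$
Since $d/du=\langle1\rangle^{-1}\partial_y$, the first two $u$-derivatives of the bracket are $O(p^{-1/2})$, by (5.2) and (5.3). Thus, for $0\le i\le p$,
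$$K^{-1}\le j_i\le2,\qquad j_i'=-\frac\varepsilon h\big(1+O(p^{-1/2})\big),\qquad j_i''=O(\varepsilon^2/\sqrt p).\tag{5.6}$$
In particular, $(\log j_i)''\le-c\varepsilon^2$.

**Proof of Lemma 2.** Let $T=S(\eta)-S(\eta_q)$, assumed nonzero. Put
$$f(x)=(\tilde x^tT\tilde x-\operatorname{tr}T)/\|T\|,\qquad g=1+f^4.$$
Then $\int f\,d(\eta-\eta_q)=h\|T\|$. Under $F$ we have $Ef^2\le2$ and $E|\nabla f|^2\le4$. Moments of Gaussian polynomials of fixed degree are equivalent, so $Eg^2+E|\nabla g|^2\le C$.

From $Ee^{-\lambda q}\le(1+2K\lambda)^{-p/(2K)}$ one obtains
$$Eq^{-4}=\tfrac16\int_0^\infty\lambda^3Ee^{-\lambda q}\,d\lambda\le Cp^{-4}.$$
The vector field $x/(2q)$ has divergence $(p-2)/(2q)$ and inner product $1$ with $\nabla q$. For a bounded interval $A$, let $\psi(y)$ be the length of $A\cap(-\infty,y]$. Gaussian integration by parts and Hölder's inequality give
$$E[g;q\in A]=E\Big[\psi(q)\,\frac{g\,(|x|^2-p+2)-x^t\nabla g}{2q}\Big]\le\frac{C\,\mathrm{length}(A)}{\sqrt p}.$$

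For $\lambda>0$,
$$(\lambda|f|-|q-r|)_+\le\lambda g\min(1,\lambda^3/|q-r|^3).$$
By the preceding bound, the left side has expectation at most $C\lambda^2/\sqrt p$. The measure $\eta-\eta_q$ has the sign of $q-r$, has total mass zero, and its absolute value is dominated by $F$. Consequently,
$$\lambda h\|T\|\le\int q\,d(\eta-\eta_q)+C\lambda^2/\sqrt p.$$
Optimizing over $\lambda$ proves the lemma. $\square$

**Proof of Lemma 3.** Suppose that $\eta+\nu$ is a solution with $|\nu|=t\varepsilon$ and $0<t<1$. Put $\tau=t(1-t)$, $M=S(\eta+\nu)$ and $N=S(\varepsilon H)$. Let $\mathcal I$ be the space of matrices $\operatorname{diag}(*,\,*I_k,\,*I_{p-k})$, and note that $N\in\mathcal I$.

*Step 1: symmetrizing the model part.* Let $\bar B$ be the orthogonal projection of $B=M^{-1}$ on $\mathcal I$. Then $\tilde x^t\bar B\tilde x$ is a constant plus a regular centered form $q$. Define $\eta_t$ and $J_t\in\mathcal I$ from this form. Both $\eta_0$ and $\eta_1+\varepsilon H$ compete with the solution, so
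$$\log\det M\le\Lambda:=(1-t)\log\det J_0+t\log\det(J_1+N).\tag{5.7}$$
The rest of the proof contradicts (5.7).

Write $J=J_t$, $T=S(\eta)-J$ and $\tilde M=J+S(\nu)$. Let $d$ be the distance from $\tilde M^{-1}$ to $\mathcal I$. By (2.2), $\|B-\tilde M^{-1}\|\le K^2\|T\|$, so $\|B-\bar B\|\le d+K^2\|T\|$. Now use concavity of $\log\det$, which also underlies the concentration step of Rousseeuw and Van Driessen (1999), and then Lemma 2:
$$\log\det M-\log\det\tilde M\ge\operatorname{tr}(BT)\ge c\sqrt p\,\|T\|^2-(d+K^2\|T\|)\|T\|\ge-Cd^2/\sqrt p.\tag{5.8}$$

*Step 2: the retained part of the sphere.* Let $Y$ be uniform on the sphere of radius $\sqrt k$ in $\mathbb R^k$. On the first $k+1$ coordinates, $S(\nu)=N^{1/2}UN^{1/2}$, with
$$U=E[\psi(Y)\tilde Y\tilde Y^t]=\begin{pmatrix}t&m^t\\ m&V\end{pmatrix},\qquad 0\le\psi\le1,\quad E\psi=t.$$
Hence $0\preceq U\preceq I$, $\operatorname{tr}V=kt$ and $\operatorname{Var}\psi\le\tau$. For traceless symmetric $W$, $\operatorname{Var}(Y^tWY)=2k\|W\|^2/(k+2)$. The Cauchy–Schwarz inequality yields
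$$|m|^2\le\tau,\qquad \|V-tI\|^2\le\frac{2k\tau}{k+2},\qquad \operatorname{tr}V(I-V)=k\tau-\|V-tI\|^2\ge\frac{k\tau}3.\tag{5.9}$$

On the same coordinates, put $L=NJ^{-1}=\operatorname{diag}(l_0,lI_k)$ and $Z=L^{1/2}UL^{1/2}$. Then $l_0\le C\varepsilon$, $0\preceq Z\preceq L$, and
$$\det\tilde M=\det J\,\det(I+Z).$$
Furthermore,
$$d\le K\|(I+Z)^{-1}-Z_0\|\quad\text{for every }Z_0=\operatorname{diag}(*,\,*I_k).\tag{5.10}$$
Taking $Z_0=(I+tL)^{-1}$ and using (5.9) gives
$$d^2\le K^2\|Z-tL\|^2\le C(\varepsilon+l)^2\tau.\tag{5.11}$$
Two cases are distinguished according to a constant $A\ge1$, chosen in Step 3.

*Step 3: the case $l>A\varepsilon$.* Put $\hat l=\min(l,1)\ge\varepsilon$ and
$$g=\log(1+l/2)-\tfrac12\log(1+l)=\tfrac12\log\Big(1+\frac{l^2}{4(1+l)}\Big).$$
Then $g\ge c\,\hat l\log(1+l)$. Since $\log(1+l)\ge\varepsilon\log(1+A)$, it follows that
$$\varepsilon\hat l\le Cg/\log(1+A).\tag{5.12}$$
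The concave function $v\mapsto\log(1+lv)-v\log(1+l)$ vanishes at $0$ and $1$, and equals $g$ at $\frac12$. It is therefore at least $2gv(1-v)$ on $[0,1]$. By (5.9),
$$\log\det(I+lV)\ge kt\log(1+l)+\tfrac23kg\tau.$$

Taking a Schur complement,
$$\det(I+Z)=\det(I+lV)\,\big(1+l_0(t-\delta)\big),\qquad \delta=l\,m^t(I+lV)^{-1}m.$$
Here $0\le\delta\le t$, because $Z\succeq0$. Also $\delta\le l\tau$. If $t\le0.9$, then $\delta\le t\le10\tau$. If $t>0.9$, then (5.9) gives $V\succeq I/3$, and so $\delta\le3\tau$. In all cases $\delta\le10\hat l\tau$. Using $\log(1+l_0(t-\delta))\ge(t-\delta)\log(1+l_0)$ and (5.12), we get for large $A$
$$\Gamma:=\log\det(I+Z)-t\log\det(I+L)\ge\tfrac23kg\tau-C\varepsilon\hat l\tau\ge\tfrac12kg\tau.\tag{5.13}$$

Next we show that $d^2\le C\Gamma$. For $l\le1$ this follows from (5.11) and $g\ge cl^2$. For $l>1$, use the inequality
$$\|(I+Z_1)^{-1}-(I+Z_2)^{-1}\|^2\le\log\det(I+Z_2)-\log\det(I+Z_1),\qquad 0\preceq Z_1\preceq Z_2.$$
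To verify it, note that the difference on the left lies between $0$ and $I$, so its squared norm is at most its trace. The ordered eigenvalues of $Z_1$ are at most those of $Z_2$, and $v\mapsto(1+v)^{-1}+\log(1+v)$ is increasing.

Apply this inequality to $(0,Z)$ if $t\le\frac12$ and to $(Z,L)$ otherwise. With (5.10) it gives
$$d^2\le K^2\big(\Gamma+2\tau\log\det(I+L)\big)\le C\Gamma,$$
because $\log\det(I+L)\le Ckg$ when $l>1$. For large $p$, (5.8) now yields
$$\log\det M\ge(1-t)\log\det J+t\log\det(J+N)+\Gamma/2.\tag{5.14}$$

It remains to compare (5.14) with $\Lambda$, entry by entry. For $i>k$, concavity of $\log j_i$ shows that the contribution to $\Lambda$ is no larger than that to (5.14). For $i\le k$, write $j=j_i(t)$ and $n=N_{ii}$. By the tangent inequality for the logarithm and (5.6), the excess of the contribution to $\Lambda$ is at most
$$\frac{(1-t)j_i(0)+tj_i(1)-j}{j}+t\,(j-j_i(1))\Big(\frac1j-\frac1{j+n}\Big)\le C\tau\varepsilon\big(\varepsilon+\min(n/j,1)\big)\le C\tau\varepsilon\hat l.$$
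By (5.12) and (5.13), these $k+1$ terms sum to at most $C\Gamma/\log(1+A)$. Fix $A=A(\alpha,\varepsilon_1)$ so large that this is at most $\Gamma/4$. Then $\log\det M\ge\Lambda+\Gamma/4>\Lambda$, contradicting (5.7).

*Step 4: the case $l\le A\varepsilon$.* Since $\operatorname{tr}V=kt$, one has $\operatorname{tr}\big((I+tL)^{-1}(Z-tL)\big)=0$. Taylor's formula gives
$$\log\det(I+Z)\ge\log\det(I+tL)-\tfrac12\|Z-tL\|^2.$$
Together with (5.8) and (5.11), this shows that
$$\log\det M\ge\log\det(J_t+tN)-C\varepsilon^2\tau.$$
Keep $q$ fixed and consider $v\mapsto\log\det(J_v+vN)$ on $[0,1]$. By (5.6), each of the first $k+1$ entries contributes at most $C\varepsilon^2/\sqrt p$ to its second derivative. Each of the other $p-k$ entries contributes at most $-c\varepsilon^2$. Hence
$$\log\det M-\Lambda\ge\varepsilon^2\tau\big(c(p-k)-C\sqrt p-C\big).$$
This is positive when $p-k\ge C_1\sqrt p$ with $C_1$ large, again contradicting (5.7). $\square$

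**Proof of Proposition 3.** Throughout, $I=\{k+1,\dots,p\}$.

*(a)* For $0<b\le s$, put
$$a(b)=(s^p/b^{p-k})^{1/k},\qquad \Psi(b)=\frac{1-\varepsilon}{h(p-k)}\,E[Q_2/b;A_{a(b),b}].$$
The system (2.1) reads $\Psi(b)=1$. By (2.2), $b\Psi(b)\ge1/K$, while $\Psi(s)=b_0/s<1$. Thus a root exists, and all roots lie in $[1/K,s)$.

On $[1/K,s]$ the corresponding form is regular, since its weights have product $s^{-p}\ge1$. When $\log b$ increases at unit speed, the $p-k$ log-weights in $I$ decrease at unit speed. The other $k$ increase at speed $(p-k)/k$. By Lemma 1, the derivative of the expectation in $\Psi$ is at most $(p-k)(-c+C/\sqrt p)<0$. So $\Psi$ is strictly decreasing there, and the root is unique.

Now take any solution $\xi$ and rotate so that $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. Let $q$ be its squared Mahalanobis distance. By (A), its model part is the restriction of $(1-\varepsilon)F$ to $\{q\le r_u\}$, for some $u\in[\beta,\gamma]$. Since $\int q_I\,d\xi=h(p-k)$,
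$$(1-\varepsilon)E[q_I;q\le r_u]\le h(p-k).\tag{5.15}$$
Perform the following operations in turn:

1. Lower $u$ to $\beta$.
2. Shrink each $\mu_j$ to zero.
3. Within $I$ and within its complement, replace the weights by their geometric mean. This takes finitely many deformations of the third type.
4. Decrease the first $k$ weights by a common factor until the product of all weights is $s^{-p}$.

The product of the weights remains at least $s^{-p}$, so the form stays regular. Each nontrivial operation strictly decreases the left side of (5.15). This is clear for the first and follows from Lemma 1 for the others. The end result is $\Psi(\underline\lambda_k)\le1$, whence $\underline\lambda_k\ge b_k$. Finally,
$$\overline\lambda_k^{\,k}\le s^p/\underline\lambda_k^{\,p-k}\le a_k^k.$$

*(b)* Write $a=a_k$, $b=b_k$ and $\Sigma_k=\operatorname{diag}(aI_k,bI_{p-k})$. Define $\eta_t$ and $J_t$ from $q=x^t\Sigma_k^{-1}x$. By (2.1), $j_i(1)=b$ for $i>k$. For $1\le i\le k$, (5.5) and (5.2) give
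$$|j_i(1)-b|\le C(a-b)/\sqrt p.\tag{5.16}$$
Thus $j_i(1)<a$, which means that $\rho_k^2>0$. The radius $\rho_k$ is defined so that
$$M^*:=J_1+N=\operatorname{diag}(1,\Sigma_k),\qquad \det M^*=s^p.$$

By Lemma 3, only two kinds of competitors need to be examined. Those containing no contamination have determinant at least $D(F,\gamma)=s^p$. Those containing all of it have matrix $M^*+T$, where $T=S(\eta)-J_1$ and $|\eta|=h-\varepsilon$. Taylor's formula, (2.2) and Lemma 2 give
$$\log\det(M^*+T)\ge p\log s+\operatorname{tr}(M^{*-1}T)-\tfrac12K^2\|T\|^2\ge p\log s+c\sqrt p\,\|T\|^2.\tag{5.17}$$
Hence $\eta_1+\varepsilon H$ is a solution with covariance $\Sigma_k$, and all bounds in (a) are attained.

To remove ties, use a radius $\rho<\rho_k$, with corresponding matrix $N_\rho$. Since $\det(J_1+N_\rho)<s^p$, Lemma 3 shows that every solution contains all the contamination. Its matrix $J_1+N_\rho+T$ has determinant below $s^p$. Therefore
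$$\log\det(M^*+T)\le p\log s+K\operatorname{tr}(N-N_\rho),$$
and (5.17) forces $T\to0$ as $\rho\uparrow\rho_k$. So the covariance matrix converges to $\Sigma_k$, whichever solution is selected.

*(c)* We may assume $k\ge p/2$. Suppose that $\inf\underline\lambda_k=b_k$. Besides (5.15), every solution satisfies
$$hp=\int q\,d\xi\le(1-\varepsilon)E[q;q\le r_u]+\big(h-(1-\varepsilon)u\big)r_u,\tag{5.18}$$
because its contaminating part lies in $\{q\le r_u\}$.

For fixed $p$, the triples $(\mu,\Sigma,u)$ lie in a compact set. Hence some limit triple satisfies (5.15), (5.18), $\det\Sigma\le s^p$ and $\underline\lambda_k=b_k$. As $\Psi(b_k)=1$, all four operations in (a) must be trivial for this triple. It therefore equals $(0,\Sigma_k,\beta)$. In the notation of (b), (5.18) becomes
$$hp\le\int q\,d\eta_1+\varepsilon r_\beta.$$

Among the measures of mass $h$ below $(1-\varepsilon)F$, $\eta_0$ minimizes the integral of $q$. Compare it with the restriction to a centered ball, and use $dr_u/du\ge c\sqrt p$, which follows from (5.3). This gives
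$$hs\operatorname{tr}\Sigma_k^{-1}\ge\int q\,d\eta_0=\int q\,d\eta_1+\varepsilon\int_0^1r_{u(t)}\,dt\ge hp+c\varepsilon^2\sqrt p.\tag{5.19}$$

On the other hand, $a/s=(s/b)^{(p-k)/k}$ implies $a-s\le C(s-b)(p-k)/k$. The average of $j_1(1),\dots,j_p(1)$ is at least $b_0$, since a centered ball minimizes the integral of $|x|^2$. By (5.16), $b_0\le b+C(s-b)/\sqrt p$. Applying (5.6) to the form $|x|^2$ gives $s-b_0\le C\varepsilon$. Together these imply $s-b\le C\varepsilon$.

Now use $\det\Sigma_k=s^p$ and the inequality $v-1-\log v\le(v-1)^2/v$:
$$s\operatorname{tr}\Sigma_k^{-1}-p\le C\big(k(a-s)^2+(p-k)(s-b)^2\big)\le C(p-k)\varepsilon^2.$$
This contradicts (5.19) if $p-k\le c_1\sqrt p$ with $c_1$ small. Thus $\inf\underline\lambda_k>b_k$. The determinant bound then gives $\sup\overline\lambda_k<a_k$. $\square$

**Proof of the Corollary.** Apply (5.5) and (5.3) to $b_k=j_p(1)$:
$$b_k=\theta-\frac{2(1-\varepsilon)\varphi(z)}{h\,b_k\sigma}+O(1/p),\qquad b_k^2\sigma^2=2\big(p-k+k(b_k/s)^{2p/k}\big).$$
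Applied to the form $|x|^2$, the same formulas give (2.3) for $k=0$, as well as $s=1+O(p^{-1/2})$. Hence $b_k/s=\theta+O(p^{-1/2})$.

The function $v\mapsto kv^{2p/k}$ has Lipschitz constant $2p$ on $[0,1]$, and $b_k^2\sigma^2\ge cp$. Replacing $b_k/s$ by $\theta$ therefore changes the result by $O(1/p)$. So $b_k$ has the expansion (2.3) for every $k$.

Let $k^*=p-\lceil C_1\sqrt p\rceil$. For $k\le k^*$, Proposition 3(b) proves (2.3). For $k>k^*$, parts (a) and (b) give
$$b_k\le B^-(\varepsilon;\lambda_{k+1})\le b_{k^*}.$$
For both indices, $p-k+k\theta^{2p/k}=p\theta^2+O(\sqrt p)$. This proves (2.3) in the remaining range, and also (2.4). Finally, (2.5) follows from $a_k=s\,(s/b_k)^{(p-k)/k}$. $\square$
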